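# JOINT DOMINATING SETS OF DIRECT AND INVERSE STOCHASTIC DOMINANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what follows, by transitivity alone, from accepting both Third order *Stochastic Dominance* (SD) and the criterion that compares twice cumulated ranked returns. With $m$ equally likely periods the answer is the leximin order, except in the two highest ranks. If the rank criterion is accepted only when the mean does not fall, the answer is the intersection of leximin with the comparison of means, except possibly in the three highest ranks. Deducing that a gain of $\varepsilon\le 1/2$ times the range in the lowest return is decisive takes $\Theta(1/\varepsilon+\log m)$ comparisons in the worst case. We also combine moment-preserving direct and inverse risk changes of any degrees $r,s\ge3$, in either direction. Their consequences are characterized for distributions with more than $r$ outcomes and different extremes, when periods may be replicated. A Linear Programming test and an example illustrate the implications under diversification.

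**Key Words**
Stochastic Dominance, Inverse Stochastic Dominance, Prudence, Leximin, Diversification

**JEL Classification**: D81, D63, G11, C61

## 1. Introduction

Second order Stochastic Dominance (SSD) can be tested by integrating either the distribution function or the ranked returns. Kuosmanen (2001, Theorem 1), building on Levy (1992), extends this equivalence to the Third order (TSD), and uses twice cumulated ranked returns to construct a polyhedral *dominating set*. At the third order, however, the two tests are known to differ (Ng, 2000; see also Le Breton and Peluso, 2009). The rank test is a discrete form of the *inverse* SD of Muliere and Scarsini (1989).

Each test has a good economic justification. TSD expresses prudence (Eeckhoudt and Schlesinger, 2006), and the rank test expresses dual prudence (Eeckhoudt, Laeven, and Schlesinger, 2020). In inequality measurement they correspond to the transfer principles of Kolm (1976) and Mehran (1976). Both say that dispersion matters more low in the distribution, one measuring position by money and the other by rank. It is therefore tempting to keep both. What is the dominating set of an investor who does so?

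The closest earlier results assume a functional form. Chateauneuf, Gajdos, and Wilthien (2002) show that, within rank-dependent utility, the first principle forces expected utility and the second forces the dual theory of Yaari (1987). Within the dual theory, TSD leaves only the mean under regularity conditions (Bellini and Caperdoni, 2007; Eeckhoudt *et al.*, 2020). Wang and Wu (2025) remove the regularity conditions: a rank-dependent utility that respects SD of order three or higher mixes expected utility with the utility of the worst outcome. These results leave open whether some other model could reconcile the two criteria.

This paper assumes no model, and studies the transitive closure of the two relations itself. To our knowledge it has not been determined before. There are three main results.

1. On a fixed number $m$ of equally likely periods, the closure is the leximin order, except in the two highest ranks. With a mean condition added to the rank test, it is leximin together with the comparison of means, except possibly in the three highest ranks (Theorem 1). Completeness, continuity and convexity of preferences are not needed.
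2. The number of comparisons required is of order $1/\varepsilon+\log m$ in the worst case, where $\varepsilon\le1/2$ measures the decisive gain relative to the range (Theorems 1 and 2).
3. A similar collapse occurs without risk aversion or non-satiation. It suffices to hold one direct and one inverse attitude of degrees $r,s\ge3$, each in either direction. We find the exact closure for distributions with more than $r$ outcomes and different extremes, allowing each period to be replicated $s-1$ times (Theorem 3).

The mechanism rests on the distinction of Segal and Spivak (1990): a small risk is of second order for expected utility, but of first order for the dual theory. We split tied returns under one criterion, merge them under the other, and accumulate the difference. Accumulating small comparisons is also the idea of Rabin's (2000) calibration argument.

Section 2 gives the definitions, and Section 3 derives the joint dominating sets. Section 4 draws the consequences for preferences and efficiency tests. Section 5 contains an example, and Section 6 concludes.

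## 2. Preliminaries

A vector in $\mathbb R^m$ lists the returns of $m\ge2$ equally likely periods. Return vectors are sorted in ascending order before they are compared. We write $\bar x$ for the mean, $\mathbf 1$ for the vector of ones, and $(Sv)_t=v_1+\dots+v_t$ for cumulative sums. The inverse of $S$ is $(\nabla v)_t=v_t-v_{t-1}$, where entries with index below 1 are zero. Put
$$\Phi_x(t)=\sum_i (t-x_i)_+^2 .$$
This is $2m$ times the twice integrated distribution function.

**Definition 1:** We write $yD_3x$ (*TSD*) if $\Phi_y(t)\le\Phi_x(t)$ for all real $t$. We write $yR_3x$ (*the rank criterion*) if $S^2(y-x)\ge0$.

These are the weak forms of the two sides of Kuosmanen's equivalence. Third order inverse SD requires
$$J(u)=\int_0^u(u-v)\,[F_y^{-1}(v)-F_x^{-1}(v)]\,dv\ge0\quad\text{for } 0\le u\le1 .$$
With $g=S^2(y-x)$ and $0\le\theta\le1$, integration gives
$$2m^2J\big((t-1+\theta)/m\big)=(1-\theta)^2g_{t-2}+(1+2\theta-2\theta^2)g_{t-1}+\theta^2g_t .$$
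Hence $R_3$ implies inverse SD, and inverse SD implies
$$\sum_{i\le t}(2t-2i+1)(y_i-x_i)\ge0,\qquad t=1,\dots,m. \tag{1}$$

**Definition 2:** A *chain* from $x$ to $y$ is a finite sequence of vectors, starting at $x$ and ending at $y$, in which each dominates its predecessor by $D_3$ or by $R_3$. Each comparison is a *link*. The chain is *mean-respecting* if the mean never falls along it.

As in Kuosmanen's dominating sets, the vectors are hypothetical and need not be feasible portfolios.

**Lemma 1:**

(a) If $x\ne y$ and either $yD_3x$ or (1) holds, then $y_j>x_j$ at the first rank $j$ where they differ. Moreover, $yD_3x$ implies $\bar y\ge\bar x$.

(b) If $S(y-x)\ge0$, then $yD_3x$ and $yR_3x$.

(c) Both relations are preserved by increasing affine transformations of returns, and by adjoining or deleting common lowest entries.

**Proof:** For (a), evaluate $\Phi_x-\Phi_y$ just above $\min\{x_j,y_j\}$ and as $t\to\infty$, and take $t=j$ in (1). The hypothesis of (b) is SSD, and one more integration or summation gives the conclusions. Part (c) is immediate from Definition 1. *Q.E.D.*

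We also use two elementary facts. They hold because $a\mapsto(t-a)_+^2$ is convex and its derivative has Lipschitz constant 2.

- **(F1)** Replacing two returns $b,b$ by $b-\eta,b+\eta$ raises $\Phi(t)$ by at most $2\eta^2$, and leaves it unchanged if $t\le b-\eta$.
- **(F2)** Raising a return from $a$ to $a+\rho$ lowers $\Phi(t)$ by at least $2\rho(t-a-\rho)_+$ and at most $2\rho(t-a)_+$.

## 3. Joint Dominating Sets

### *3.1 The third order*

**Definition 3:** The *joint dominating set* $\Delta^*(x)$ consists of the vectors to which a chain leads from $x$. Its subset $\Delta^+(x)$ consists of those to which a mean-respecting chain leads.

**Theorem 1:** Let $x\ne y$, and let $j$ be the first rank where they differ.

(a) If $j\le m-2$, then $y\in\Delta^*(x)\iff y_j>x_j$. If $j\ge m-1$, then $y\in\Delta^*(x)\iff yR_3x$.

(b) If $j\le m-3$, then $y\in\Delta^+(x)\iff y_j>x_j$ and $\bar y\ge\bar x$.

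(c) Suppose $0<\varepsilon\le1/2$ and $y_j-x_j\ge\varepsilon(x_m-x_j)$. When a chain exists in (a) or (b), one exists with at most $C(1/\varepsilon+\log m)$ links, where $C$ is an absolute constant.

The proof uses a staircase of returns whose steep part travels from the low ranks to the high ranks. Fix $n\ge3$. For $l\ge0$, let *block* $l$ consist of the ranks $2^l,\dots,2^{l+1}-1$ that do not exceed $n$. Call it *complete* if it has $2^l$ ranks. For $K>0$, let $p(K)\in\mathbb R^n$ take the value $a_l$ on block $l$, where
$$a_0=0,\qquad a_l=\frac1{1+K(2/3)^{l-1}}\quad(l\ge1).$$
Thus $p(K)$ is close to $(0,1,\dots,1)$ for small $K$, and close to zero for large $K$.

**Lemma 2:** Let $0<\kappa\le2^{-12}$ and $\rho_0=2\kappa^2K^2/(1+K)^3$. A chain of two links within $[0,1]^n$ leads from $p(K)$ to
$$p'=\rho_0\mathbf 1+(1-\rho_0)\,p\big((1+\kappa/256)K\big).$$

**Proof:** Put $e_l=a_l(1-a_l)$ and $d_l=a_l-a_{l-1}$. We have $d_1=a_1$, and $d_{l+1}=a_{l+1}(1-a_l)/3$ for $l\ge1$. Also $e_l=k/(1+k)^2$ for $l\ge1$, where $k=K(2/3)^{l-1}$. Therefore
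$$\max\{e_{l-1},e_l\}\le3d_l,\qquad \tfrac23\le e_{l+1}/e_l\le\tfrac32\qquad(l\ge1). \tag{2}$$
Define $\rho_l=2\kappa^2e_{l+1}^2/d_{l+1}$, which agrees with the stated $\rho_0$. By (2),
$$\rho_l\le18\kappa^2d_{l+1}\quad(l\ge0),\qquad \rho_l\le9\kappa^2e_l\quad(l\ge1). \tag{3}$$
Let $e$ and $\rho$ be the vectors with values $e_l$ and $\rho_l$ on block $l$. On each complete block $l\ge1$, let $q$ equal $e_l$ on the first half and $-e_l$ on the second half. Let $q=0$ elsewhere. The intermediate vector is
$$z=p(K)+\rho-\kappa q .$$
An entry in block $l\ge1$ moves by at most $2\kappa e_l$. This is at most $6\kappa\min\{d_l,d_{l+1}\}$ and at most $1-a_l$. The first entry rises by at most $18\kappa^2d_1$. Hence $z$ is sorted and lies in $[0,1]^n$.

*The link $zD_3p(K)$.* First add $\rho$, and then split the complete blocks. A complete block $l\ge1$ splits into $2^{l-1}$ pairs, so each pair can be matched with its own entry of block $l-1$. By (F1), splitting the pair raises $\Phi(t)$ by at most $2\kappa^2e_l^2$, and only if $t>a_l-\kappa e_l$. For such $t$, (F2) shows that the rise of the matched entry has lowered $\Phi(t)$ by at least
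$$2\rho_{l-1}(d_l-\kappa e_l-\rho_{l-1})\ge\rho_{l-1}d_l=2\kappa^2e_l^2 .$$
Summing over the pairs proves the link.

*The link $p'R_3z$.* We first show that
$$S^2e\le128\,S^2q. \tag{4}$$
At ranks 1 and 2 the vectors $S^2e$ and $S^2q$ agree and are nonnegative. For $t\ge3$, let $l\ge1$ be largest with $2^{l+1}-1\le t$, so that $t<2^{l+2}$. The vector $Sq$ is nonnegative, and its sum over block $l$ is $4^{l-1}e_l$. Thus $(S^2q)_t\ge4^{l-1}e_l$. By (2),
$$(Se)_t\le\sum_{i=1}^{l+1}2^ie_i\le2^le_l\Big(3+\sum_{i\ge0}(3/4)^i\Big)=7\cdot2^le_l .$$
Hence $(S^2e)_t\le t\,(Se)_t\le112\cdot4^{l-1}e_l$, which proves (4).

Multiplying $K$ by $1+\delta$ lowers $a_l$ by at most $\delta e_l$. On block $l\ge1$, (3) therefore gives
$$p'\ge a_l-\kappa e_l/256\ge a_l+\rho_l-\kappa e_l/128 .$$
On block 0 we have $p'=z$. So $p'-z\ge\kappa(q-e/128)$, and (4) yields $S^2(p'-z)\ge0$. *Q.E.D.*

**Lemma 3:** For $n\ge3$ and $0<\varepsilon\le1/2$, a chain within $[0,1]^n$ with $O(1/\varepsilon+\log n)$ links leads from $(0,1,\dots,1)$ to $\varepsilon\mathbf 1$.

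**Proof:** We pass through vectors $b\mathbf 1+(1-b)p(K)$, beginning with $b=\varepsilon/4$ and $K=\varepsilon/(4n)$. In the first link the lowest return rises by $\varepsilon/4$ and every other return falls by at most $K$, so Lemma 1(b) applies.

Write $u=\ln K$ and $f(u)=\exp(-|u|/2)$. Using Lemma 1(c), apply Lemma 2 repeatedly with
$$\kappa=2^{-15}\min\{1,\varepsilon/f(u)\},$$
until $K\ge2n/\varepsilon$. Each round increases $u$ by an amount $\Delta u\in[\kappa/512,\,1]$. Summing over the rounds,
$$\sum f(u)\Delta u\le2\int_{\mathbb R}f=8 .$$
A round increases $b$ by at most
$$\rho_0\le2\kappa^2f(u)^2\le2^{-5}\varepsilon f(u)\Delta u ,$$
so $b\le\varepsilon/2$ throughout. The number of rounds is at most
$$\sum\frac{512\,\Delta u}{\kappa}\le2^{24}\sum\Big(1+\frac{f(u)}\varepsilon\Big)\Delta u\le2^{24}\Big(\ln\frac{8n^2}{\varepsilon^2}+1+\frac8\varepsilon\Big).$$
At the end, every entry of $p(K)$ is at most $n/K\le\varepsilon/2$. All returns are then at most $\varepsilon$, and one more link raises them to $\varepsilon$. *Q.E.D.*

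**Proof of Theorem 1:** By Lemma 1(a), the sorted vectors are lexicographically nondecreasing along a chain. Thus $y_j>x_j$ is necessary, and in (b) so is $\bar y\ge\bar x$.

If $j\ge m-1$, all vectors of the chain share their first $m-2$ entries. A $D_3$ link then lowers neither the entry at rank $m-1$ nor the total, so it is also an $R_3$ link. Since $R_3$ is transitive, the second part of (a) follows, with a single link.

For the other cases, delete the common lowest entries. They can be restored afterwards, because the minimum never falls along a chain. We may thus assume $j=1$ and $x_1=0<y_1$, with $m\ge3$ in (a) and $m\ge4$ in (b). Take $\varepsilon$ as in (c). If $x=0$, one link suffices. Otherwise, average $x_2,\dots,x_m$ by an SSD link and rescale. Now $x=(0,1,\dots,1)$ and $y_1\ge\varepsilon$. Lemma 3, followed by the link from $\varepsilon\mathbf 1$ to $y$, proves (a) with the bound (c).

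For (b), put $\eta=\varepsilon/4\le1/8$ and replace three entries $(0,1,1)$ by $(\eta,1-2\eta,1+\eta)$. This is a $D_3$ link, because the fall in $\Phi(t)$ is

- nonnegative for $t\le1-2\eta$;
- at least $2\eta-9\eta^2$ for $1-2\eta\le t\le1$;
- equal to $2\eta-6\eta^2+(1+\eta-t)_+^2$ for $t\ge1$.

Next average the ranks $2,\dots,m-1$. This gives $(\eta,\beta,\dots,\beta,1+\eta)$ with $\eta<\beta\le1$.

Apply Lemma 3, with parameter $\eta$ and with $[0,1]$ mapped affinely onto $[\eta,\beta]$, to the lowest $m-1$ entries. Adjust the last entry so that the total stays constant. The first entry rises by at most $\eta$, and the entries at ranks $2,\dots,m-1$ never exceed $\beta$. So the last entry remains at least $1\ge\beta$.

An $R_3$ link remains one, since $(S^2v)_m=(S^2v)_{m-1}$ when $v$ sums to zero. Consider a $D_3$ link, which raises the sum of the lower entries by some $\delta\ge0$. For $t\le\beta$ the last entry plays no role. For $t\ge\beta$, the fall in $\Phi(t)$ due to the lower entries is affine with slope $2\delta$ and nonnegative at $\beta$. It is therefore at least $2\delta(t-\beta)$. By (F2), lowering the last entry by $\delta$ costs at most this much. So the link remains a $D_3$ link.

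The chain ends at a vector $z$ with $\bar z=\bar x\le\bar y$ and $z_i\le2\eta\le y_1$ for $i<m$. Hence $S(y-z)\ge0$, and a final link reaches $y$. *Q.E.D.*

### *3.2 The length of the chains*

The next theorem shows that both terms in Theorem 1(c) are necessary.

**Theorem 2:** Let $m\ge3$, $0<\varepsilon\le1/2$ and $c\ge\varepsilon$. Every chain from $(0,1,\dots,1)$ to $(\varepsilon,\dots,\varepsilon,c)$ has at least
$$\max\Big\{\frac{(1-\sqrt\varepsilon)^2}{3\varepsilon},\ \log_{16}\frac{m-1}4\Big\}$$
links.

**Proof:** Let the chain have $N$ links. All its returns are nonnegative. Consider a link from $x$ to $y$, and put $\delta=y_1-x_1\ge0$. We claim that
$$\sqrt{x_2}-\sqrt{y_2}\le\sqrt{3\delta}. \tag{5}$$
Assume $y_2<x_2$. For a rank link, (1) at $t=2$ gives $x_2-y_2\le3\delta$, and (5) follows. For a $D_3$ link, evaluation at $t=x_2$ gives
$$(x_2-y_2)^2\le(x_2-x_1)^2-(x_2-y_1)^2\le2\delta x_2 .$$
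Since $\sqrt{x_2}-\sqrt{y_2}\le(x_2-y_2)/\sqrt{x_2}$, (5) follows again. The values of $\delta$ sum to $\varepsilon$ along the chain. Summing (5) and using the Cauchy–Schwarz inequality gives $1-\sqrt\varepsilon\le\sqrt{3N\varepsilon}$.

For the second bound we follow $\Phi(1)$, which a $D_3$ link cannot increase. For a rank link, (1) and the ordering of $y$ give
$$t^2(1-y_t)\le\sum_{i\le t}(2t-2i+1)(1-y_i)\le2t\sum_{i\le t}(1-x_i)_+ .$$
Hardy's inequality states that $\sum_t\big((Sv)_t/t\big)^2\le4\sum_tv_t^2$ for $v\ge0$ (Hardy, Littlewood, and Pólya, 1952, Theorem 326). Taking $v_i=(1-x_i)_+$ yields $\Phi_y(1)\le16\,\Phi_x(1)$. Along the chain, $\Phi(1)$ goes from 1 to at least $(m-1)/4$. Hence $16^N\ge(m-1)/4$. *Q.E.D.*

The choice $c=(m-1)(1-\varepsilon)$ gives equal means, so the order $1/\varepsilon+\log m$ is also sharp for mean-respecting chains when $m\ge4$. Lemma 1(a) and Theorem 2 use the rank criterion only through (1). Consequently, Theorem 1 for $j\le m-2$ and Theorem 2 also hold with inverse SD in place of $R_3$.

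### *3.3 Moment-preserving changes of any degrees*

Both $D_3$ and $R_3$ include non-satiation and risk aversion. We now drop these and keep only the higher order attitudes. Fix integers $r,s\ge3$ and signs $\sigma,\tau\in\{1,-1\}$.

**Definition 4:** For sorted $x,y\in\mathbb R^n$, we write $yP_r^\sigma x$ if their first $r-1$ moments agree and $\sigma G\ge0$, where
$$G(t)=\sum_i(t-x_i)_+^{r-1}-\sum_i(t-y_i)_+^{r-1}.$$
We write $yQ_s^\tau x$ if the vector $\tau S^{s-1}(y-x)$ is nonnegative and vanishes at all ranks above $n-s+1$.

The relation $P_r^1$ is a decrease in $r$th degree risk in the sense of Ekern (1980). The relation $Q_s^1$ adds nonnegative multiples of a binomial pattern on $s$ consecutive ranks: $(1,-2,1)$ for $s=3$, $(1,-3,3,-1)$ for $s=4$, and so on. These are the patterns of dual prudence and dual temperance in Eeckhoudt *et al.* (2020). Negative signs describe the opposite attitudes.

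Put $\sigma'=(-1)^{r-1}\sigma$ and $\tau'=(-1)^{s-1}\tau$. *Replicating* a vector means repeating all its entries equally often, which does not change its distribution.

**Theorem 3:** Let $x,y\in\mathbb R^m$ each have at least $r+1$ distinct entries, with $x_1\ne y_1$ and $x_m\ne y_m$. A chain of $P_r^\sigma$ and $Q_s^\tau$ links leads from the $(s-1)$-fold replicate of $x$ to that of $y$ if and only if

1. $\bar x=\bar y$;
2. $\sigma(y_1-x_1)>0$, in case $\sigma=\tau$;
3. $\sigma'(y_m-x_m)>0$, in case $\sigma'=\tau'$.

These conditions are necessary for any number of replications. The chain can be kept in any open interval that contains the entries of $x$ and $y$.

Thus only the mean and the two extremes can obstruct a chain. An extreme matters only when both criteria push it the same way. We first prove a local version.

**Lemma 4:** Let the sorted vector $x\in\mathbb R^n$ take the values $a_1<\dots<a_k$ on blocks $B_1,\dots,B_k$, where $k\ge r+1$ and each block has at least $s-1$ ranks. Let $\alpha,\omega\in\mathbb R^n$ be nondecreasing on each block, and let $w=\omega-\alpha$ sum to zero. Assume that $\sigma w>0$ on $B_1$ if $\sigma=\tau$, and that $\sigma'w>0$ on $B_k$ if $\sigma'=\tau'$. Then, for all small $h>0$, three links of types $P_r^\sigma,Q_s^\tau,P_r^\sigma$ lead from $x+h\alpha$ to $x+h\omega$, within distance $O(h)$ of $x$.

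**Proof:** We construct the links to first order in $h$, and then correct them.

*Step 1: the direct change.* For $l=1,\dots,k-r+1$, put
$$N_l(t)=\sum_{j}\frac{(t-a_j)_+^{r-2}}{\prod_{i\ne j}(a_i-a_j)},\qquad i,j\in\{l,\dots,l+r-1\}.$$
This is a B-spline: it is positive on $(a_l,a_{l+r-1})$ and zero elsewhere (Curry and Schoenberg, 1966). Given positive numbers $c_l$, define a vector $e$, constant on blocks, by
$$\sum_ie_i(t-x_i)_+^{r-2}=\sigma\sum_lc_lN_l(t). \tag{6}$$
The function (6) has strict sign $\sigma$ on $(a_1,a_k)$. It vanishes for large $t$, so
$$\sum_ie_ix_i^j=0,\qquad j=0,\dots,r-2. \tag{7}$$
On $B_1$, $\sigma e$ is a positive multiple of $c_1$. On $B_k$, $\sigma'e$ is a positive multiple of $c_{k-r+1}$. These are different coefficients, because $k\ge r+1$. Take $c_1$ small if $\sigma=\tau$ and large otherwise. Take $c_{k-r+1}$ small if $\sigma'=\tau'$ and large otherwise. Then $f=w-e$ sums to zero, and has strict sign $\tau$ on $B_1$ and strict sign $\tau'$ on $B_k$.

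*Step 2: the inverse change.* We construct $g$ with $\tau g_i>0$ for $i\le n-s+1$ and $g_i=0$ otherwise. The vector $v=\nabla^{s-1}g$ is to equal $f$ on $B_1\cup B_k$, and to have the same sum as $f$ on every block.

Let $n_j$ be the last rank of $B_j$. On $B_1$ set $g=S^{s-1}f$, which has sign $\tau$ there. For $i\ge n_{k-1}-s+2$ set
$$g_i=(-1)^{s-1}(T^{s-1}f)_i,\qquad\text{where }(Tf)_i=\sum_{l>i}f_l .$$
These ranks lie in $B_{k-1}\cup B_k$. The number $(T^{s-1}f)_i$ is a positive combination of the $f_l$ with $l\ge i+s-1$, and all such $l$ lie in $B_k$. So these $g_i$ have the required signs and zeros. We now have $v=f$ on $B_1\cup B_k$.

The remaining requirements are
$$(\nabla^{s-2}g)_{n_j}=(Sf)_{n_j},\qquad j=2,\dots,k-2 .$$
The $j$th equation involves only the last $s-1$ entries of $g$ in $B_j$. Because $s\ge3$, adding a constant to those entries does not affect it. It therefore has a solution with strict sign $\tau$. Set all unassigned entries of $g$ equal to $\tau$.

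*Step 3: keeping the ranks.* Choose $\xi$ strictly increasing with sum zero on each block. On $B_1\cup B_k$, take it so small that $|\xi_i|<|e_i|/2$. On the other blocks, take it so steep that $\alpha+v+\xi$ is strictly increasing. Put
$$\beta=\alpha+e/2+\xi,\qquad\gamma=\beta+v .$$
On the two end blocks, $\gamma=\omega-e/2+\xi$. Hence $\beta$ and $\gamma$ are strictly increasing on every block. Both $\beta-\alpha$ and $\omega-\gamma$ have the block sums of $e/2$. Both have strict sign $\sigma$ on $B_1$ and strict sign $\sigma'$ on $B_k$.

*Step 4: exact moments.* Consider the following equations in $(\tilde\beta,\tilde\gamma)$:
$$h^{-1}\sum_i\big[(x_i+h\tilde\beta_i)^j-(x_i+h\alpha_i)^j\big]=0,\qquad j=1,\dots,r-1,$$
$$h^{-1}\sum_i\big[(x_i+h\omega_i)^j-(x_i+h\tilde\gamma_i)^j\big]=0,\qquad j=1,\dots,r-1,$$
$$\big(S^j(\tilde\gamma-\tilde\beta)\big)_n=0,\qquad j=2,\dots,s-1 .$$
Their left sides are polynomials in $(h,\tilde\beta,\tilde\gamma)$. At $h=0$ the pair $(\beta,\gamma)$ solves them, by (7) and Step 2.

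Their gradients in $(\tilde\beta,\tilde\gamma)$ are linearly independent at $h=0$. Indeed, a vanishing linear combination gives polynomials $\psi_1,\psi_2$ of degree at most $r-2$ and numbers $\mu_j$ such that, for all $i$,
$$\psi_1(x_i)=\psi_2(x_i)=\sum_{j=2}^{s-1}\mu_j\binom{n-i+j-1}{j-1}.$$
The right side is a polynomial in $i$ of degree at most $s-2$. It is constant on a block of at least $s-1$ ranks, and hence constant. Its terms have the distinct positive degrees $j-1$, so all $\mu_j$ vanish. Then $\psi_1$ and $\psi_2$ have $k$ roots each, so they vanish too.

The implicit function theorem now provides solutions $(\beta(h),\gamma(h))\to(\beta,\gamma)$ as $h\to0$. Put $z=x+h\beta(h)$ and $z'=x+h\gamma(h)$. Both are sorted for small $h>0$.

*Step 5: the inequalities.* The two equations with $j=1$ and $\sum_iw_i=0$ show that $z'-z$ sums to zero. Together with the last group of equations, this makes the last $s-1$ entries of $S^{s-1}(z'-z)$ vanish. The other entries, divided by $h$, tend to those of $g$. Hence $z'Q_s^\tau z$ for small $h$.

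When the first $r-1$ moments of two vectors $x,y$ agree, the function $G$ of Definition 4 also equals
$$(-1)^{r-1}\Big[\sum_i(y_i-t)_+^{r-1}-\sum_i(x_i-t)_+^{r-1}\Big]. \tag{8}$$
Consider $G$ for the link from $x+h\alpha$ to $z$. Let $t_-=(a_1+a_2)/2$ and $t_+=(a_{k-1}+a_k)/2$, and take $h$ small.

- For $t\le t_-$, only $B_1$ contributes, and each of its entries moves in direction $\sigma$. So $\sigma G(t)\ge0$.
- For $t\ge t_+$, only $B_k$ contributes to (8), and each of its entries moves in direction $\sigma'$. So $\sigma G(t)\ge0$.
- On $[t_-,t_+]$, $G/h$ converges uniformly to $(r-1)/2$ times (6), because $a\mapsto a_+^{r-1}$ is continuously differentiable. So $\sigma G>0$ there.

Thus $zP_r^\sigma(x+h\alpha)$. The same argument applied to $\omega-\gamma$ gives $(x+h\omega)P_r^\sigma z'$. *Q.E.D.*

**Proof of Theorem 3:** Both relations preserve the mean. Evaluating $G$ just above the smaller minimum, and (8) just below the larger maximum, shows that a $P_r^\sigma$ link moves the extremes weakly in the directions $\sigma$ and $\sigma'$. For a $Q_s^\tau$ link with difference $v=\nabla^{s-1}g$, we have $v_1=g_1$ and $v_n=(-1)^{s-1}g_{n-s+1}$. It moves the extremes weakly in the directions $\tau$ and $\tau'$. This proves necessity.

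For sufficiency, Lemma 4 is always applied to $(s-1)$-fold replicates. Suppose first that $x$ and $y$ have no ties. Put $w=y-x$ and $x(\theta)=x+\theta w$. For every $\theta\in[0,1]$, Lemma 4 applies at $x(\theta)$ with $(\alpha,\omega)=(-w,0)$ and with $(\alpha,\omega)=(0,w)$. For all small $h$, it gives chains from $x(\theta-h)$ to $x(\theta)$ and from $x(\theta)$ to $x(\theta+h)$, inside the prescribed interval. Consider the supremum of those $\theta\in[0,1]$ for which $x(\theta)$ can be reached from $x$ inside that interval. The first kind of chain shows that it is attained, and the second shows that it equals 1.

To remove ties, choose $w$ with sum zero that is strictly increasing on each level set of $x$, with strict sign $\sigma$ on the lowest and $\sigma'$ on the highest. A middle level set can absorb the sum. Choose $w'$ for $y$ in the same way, but strictly decreasing on the level sets. Lemma 4 gives chains from $x$ to $x+hw$ and from $y-hw'$ to $y$. For small $h$, the vectors $x+hw$ and $y-hw'$ have no ties and satisfy conditions 1–3, so the previous case joins them. *Q.E.D.*

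## 4. Preferences and Efficiency Tests

A real function $V$ of the return distribution *respects* a relation if $V(y)\ge V(x)$ whenever $y$ dominates $x$. Let $R_3^+$ denote $R_3$ restricted to pairs with $\bar y\ge\bar x$.

**Corollary 1:** Let $V$ be upper semicontinuous on $\mathbb R^m$. For $m\ge3$, it respects $D_3$ and $R_3$ if and only if it is a nondecreasing function of the minimum return. For $m\ge4$, it respects $D_3$ and $R_3^+$ if and only if it is a nondecreasing function of the minimum and the mean.

**Proof:** Such functions respect the relations by Lemma 1(a). Conversely, let $y_1\ge x_1$, and in the second case also $\bar y\ge\bar x$. Theorem 1 gives $V(y+c\mathbf 1)\ge V(x)$ for all $c>0$. Let $c\to0$. *Q.E.D.*

**Corollary 2:** Let $V$ be weakly continuous on the distributions on a compact interval $[a,b]$. Suppose it respects $P_r^\sigma$ and $Q_s^\tau$ for every number of periods, for some $r,s\ge3$ and some signs. Then $V$ depends only on the mean.

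**Proof:** Let $F$ and $F'$ have the same mean $\mu$. We may assume $a<\mu<b$, since otherwise $F=F'$. Average each quantile function over $n$ equal cells, shrink slightly towards $\mu$, and add a small strictly increasing vector with sum zero. This gives vectors $x,y\in(a,b)^n$ without ties, with mean $\mu$, whose distributions tend to $F$ and $F'$.

Choose $c,d\in(a,b)$ strictly below and strictly above all their entries. Adjoin $c,d$ to $x$. Adjoin $c+\sigma\delta,\ d+\sigma'\delta$ to $y$, and subtract $(\sigma+\sigma')\delta$ from one of its old entries. For large $n$ and small $\delta>0$, Theorem 3 applies. Passing to the limit gives $V(F')\ge V(F)$, and symmetry gives equality. *Q.E.D.*

Neither degree can be lowered to two in Corollary 2. Both $P_2^1$ and $Q_2^1$ are SSD with equal means. The function $-\int\exp(-t)\,dF(t)$ respects every $P_r^1$, and $\int_0^1F^{-1}(u)\exp(-u)\,du$ respects every $Q_s^1$.

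We now allow diversification. Let $Y$ be the matrix of unsorted security returns, $\Lambda$ a polyhedral set of portfolio weights, and $y_0\in\{Y\lambda:\lambda\in\Lambda\}$ the evaluated portfolio. Consider the Linear Programming statistic
$$\theta^*(0)=\sup_{\lambda\in\Lambda,\ \theta}\big\{\theta\ \big|\ Y\lambda\ge(\min y_0+\theta)\mathbf 1,\ \ \overline{Y\lambda}\ge\bar y_0+\theta\big\}. \tag{9}$$
Call $V$ *non-satiated* if $V(y+c\mathbf 1)>V(y)$ for all $y\in\mathbb R^m$ and $c>0$. No continuity is assumed.

**Theorem 4:** For $m\ge4$, the following are equivalent: 1) portfolio 0 is optimal for some non-satiated $V$ that respects $D_3$ and $R_3^+$; 2) $\theta^*(0)=0$. For $m\ge3$, the same holds for $R_3$ when the mean constraint is deleted from (9).

**Proof:** Clearly $\theta^*(0)\ge0$. If $(\lambda,\theta)$ is feasible with $\theta>0$, Theorem 1 gives
$$V(Y\lambda)>V(Y\lambda-\tfrac\theta2\mathbf 1)\ge V(y_0)$$
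for every such $V$. If $\theta^*(0)=0$, portfolio 0 maximizes
$$V(y)=\min\{\min y-\min y_0,\ \bar y-\bar y_0\}.$$
For $R_3$, use $V(y)=\min y$ instead. *Q.E.D.*

Problem (9) is a variant of the minimax portfolio rule of Young (1998), which maximizes the worst return subject to a required mean.

## 5. Illustrative Example

Table 1 shows one round of splitting and merging with three periods.

**Table 1: A chain of two links**

| Link | Returns | Sum | Sum of squares | $S^2$ of returns |
|---|---|---|---|---|
| | (0, 111, 111) | 222 | 24642 | (0, 111, 333) |
| $D_3$ | (1, 100, 121) | 222 | 24642 | (1, 102, 324) |
| $R_3$ | (1, 107, 107) | 215 | 22899 | (1, 109, 324) |

In the first link, $\Phi(t)$ cannot rise for $t\le100$. It falls by $2t-1-(t-100)^2>0$ on $[100,111]$, and by $(121-t)_+^2$ for $t\ge111$. This link violates $R_3$. The second link lowers the mean and so violates $D_3$.

The last row has the same shape as the first, so the round can be repeated. With $\zeta=106/111$, after $k$ rounds the lowest return is $22.2(1-\zeta^k)$, and the other two exceed it by $111\zeta^k$. A final $R_3$ link leads to the risk-free return $22.2+33.3\zeta^k$, which is below 30 when $k=32$. By comparison, the smallest risk-free return that dominates $(0,111,111)$ is 74 by TSD and 55.5 by the rank criterion. By Theorem 1, any positive risk-free return dominates it jointly.

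Now take two securities $A=(0,111,111)$ and $B=(60,0,0)$, without short sales. Security $A$ is TSD efficient, since every other portfolio has a lower mean. It is also efficient by the rank criterion: with weight $\lambda>0$ on $B$, the last entry of $S^2$ is at most $333-153\lambda$. Yet the equally weighted portfolio returns $(30,\,55.5,\,55.5)$. Every transitive, non-satiated investor who accepts both criteria strictly prefers it to $A$.

A fourth period removes the loss of mean:
$$(0,111,111,200)\to(1,100,121,200)\to(1,107,107,207).$$
The first link is of type $P_3^1$. The second adds $7\cdot(1,-2,1)$ to the three highest ranks, and is of type $Q_3^1$.

## 6. Concluding remarks

Direct and inverse SD agree up to the second order. At the third order, their combination already produces the leximin rule outside the highest ranks, and a number of comparisons logarithmic in the sample size suffices for any fixed relative gain. The known conflicts within rank-dependent utility are therefore not caused by its functional form. With at least four periods, a continuous criterion that depends on more than the mean and the worst return must give up one of the two tests.

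Some cases remain open. Theorem 1(b) does not cover pairs that first differ in the three highest ranks. Theorem 3 does not give a characterization for equal extremes, for few outcomes, or without replication, and it gives no bound on the length of the chains. We have also made no attempt to optimize the large constant in Theorem 1(c).
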